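# On forced oscillations without friction on compact surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mass point on a smooth compact connected surface with non-zero Euler characteristic. The force is continuous, bounded and periodic in time, and may depend on position and velocity. If the surface has a boundary, we suppose that motions tangent to it are accelerated strictly outwards. A solution with the period of the force is known to exist in the presence of viscous friction. We prove that it exists without friction, for every smooth metric. For closed surfaces this settles the two-dimensional case of a problem of Furi and Pera. For a surface standing orthogonally on a horizontal plane, it gives a periodic motion without falling under any continuous bounded periodic feedback acting by horizontal acceleration. The main step is to show that a closed curve on such a surface cannot be made to grow indefinitely by a deformation that keeps its acceleration bounded.

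## 1. Introduction

Friction often enters an existence theorem for a technical reason: it bounds the velocity, so that a topological index can be computed. An example appears in Polekhin's study of obstructions to the global stabilization of an inverted pendulum [1]. If the pivot moves horizontally under a bounded time-periodic feedback, then a damped pendulum has a periodic motion along which it never falls. The same paper proposes to apply its methods to a point on a surface that meets the horizontal plane at a right angle. Here we show that on surfaces the friction is not needed.

With friction, a bounded periodic force produces a periodic solution on every closed manifold with non-zero Euler characteristic [2, 3]. For surfaces with a boundary, this was proved in [4] by means of a theorem of Srzednicki [5]. The question whether friction can be omitted goes back to Furi and Pera. They answered it for round spheres of even dimension and forces independent of the velocity [6, 7]; the general question is raised again in [8]. Without friction, existence is also known for Lagrangian systems [9, 10] and for simply connected domains that all geodesics leave in a bounded time [11]. For non-potential forces, we know of no earlier result that covers even a triaxial ellipsoid.

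Two questions are left by these works. Does the theorem of Furi and Pera on the two-sphere need the round metric? Does the non-falling periodic solution survive without friction when the surface traps geodesics?

We show that the metric plays no role. On any smooth compact connected surface with non-zero Euler characteristic, every continuous bounded $T$-periodic force has a $T$-periodic solution, provided that motions tangent to the boundary are accelerated strictly outwards (Theorem 2.1).

As in [3, 6], a periodic solution can be lost only if its length $L$ tends to infinity along a continuous family of closed curves. These curves are almost geodesics: their curvature is $O(L^{-2})$. On the round sphere a winding number excludes such a family. For a general metric we first prove, using Poincaré recurrence, that the family would have to cross every closed curve an unbounded number of times. We then find one curve for which the number of crossings is bounded.

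One of our tools is the Ważewski argument [12] in the form used in [1]: the side to which a motion falls from an unstable orbit is locally constant. We also use Birkhoff annuli [13] and the curve shortening flow [14, 15]. Intersection numbers with closed geodesics serve as invariants in a related way in [16].

There are two main sections. Section 2 contains the reduction to a geometric statement and its proof for negative Euler characteristic. Section 3 treats the sphere, where degenerate closed geodesics have to be considered.

## 2. Surfaces with a boundary or of negative Euler characteristic

Let $D$ be a compact connected surface with a $C^\infty$ Riemannian metric. Its boundary may be empty. Consider the equation
$$\nabla_t\dot q=f(t,q,\dot q),\qquad f(t,q,v)\in T_qD. \tag{1}$$
Let $r$ be the distance to $\partial D$. We suppose that
$$\operatorname{Hess}r\,(v,v)+dr\big(f(t,q,v)\big)<0\quad\text{for all } t,\ q\in\partial D,\ v\in T_q\partial D. \tag{2}$$
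In other words, $\ddot r<0$ whenever a solution is tangent to the boundary.

**Theorem 2.1.** *Let $\chi(D)\neq0$, and let $f$ be continuous, bounded, $T$-periodic in $t$ and satisfy (2). Then (1) has a $T$-periodic solution in $D\setminus\partial D$.*

**Corollary 2.2.** *Let $D\subset\mathbb R^3$ and $\chi(D)\ne0$. Suppose that $D$ lies above a horizontal plane and meets it orthogonally along $\partial D$. Let $D$ be translated with a horizontal acceleration $u(t,q,\dot q)$ that is continuous, bounded and $T$-periodic in $t$. Then a heavy point sliding on $D$ without friction has a $T$-periodic relative motion that never reaches $\partial D$.*

Indeed, at the boundary the reaction and the force of inertia are horizontal, so gravity gives (2).

From now on $T=1$. Let $M$ be a closed connected Riemannian surface. A *$C$-loop* is a $C^2$ map $\gamma\colon\mathbb R/\mathbb Z\to M$ with $|\nabla_t\dot\gamma|\le C$. Its speed differs from its length by at most $C$. An *escape path* is a $C^1$-continuous family $\gamma_s$, $s\ge0$, of $C$-loops, with one constant $C$, whose lengths $L=L(s)$ tend to infinity.

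**Theorem 2.3.** *If $\chi(M)\ne0$, then there is no escape path in $M$.*

*Proof of Theorem 2.1, assuming Theorem 2.3.* Embed $D$ isometrically in a closed surface $M$ with $\chi(M)\neq0$. Fix $C>\sup|f|$ and let $\mathcal K$ be the set of $2C$-loops with the $C^1$ metric. By the Arzelà–Ascoli theorem, its subsets of bounded length are totally bounded.

Two sufficiently close loops of such a subset are joined by pointwise geodesic interpolation through $(2C+1)$-loops of nearly the same length. Indeed, the interpolated acceleration is a convex combination of the two accelerations, up to an error that tends to zero with the $C^1$ distance. Cover $\mathcal K$ by open balls so small that this applies inside each ball, and so that any set of bounded length meets only finitely many balls.

Consider the balls that can be reached, by a finite chain of intersecting balls, from a loop of length at most $C$. If there were infinitely many, König's lemma would give an infinite chain of distinct balls, and hence an escape path. So their union $\mathcal K_0$ consists of loops of bounded length. It is open and closed in $\mathcal K$.

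Let $f$ be smooth, and extend it to $M$ with $|f|<C$. A periodic solution of
$$\nabla_t\dot q=f-\nu\dot q,\qquad 0\le\nu\le1,$$
satisfies $\nu|\dot q|\le C$, as one sees at a maximum of the speed. Thus it belongs to $\mathcal K$. By (2), a periodic solution in $D$ does not touch $\partial D$. Hence the solutions that lie in $D$ and belong to $\mathcal K_0$ form a compact, relatively open set of fixed points of the family of period maps. Their fixed point index does not depend on $\nu$.

For $\nu=1$, all periodic solutions belong to $\mathcal K_0$. We use Srzednicki's theorem [5]: if a subset $B$ of the phase space and its time-independent exit set $B^-$ are compact ANRs, then the periodic solutions staying in $B$ have index $\chi(B)-\chi(B^-)$. As in [4], take
$$B=\{q\in D,\ |v|\le2C\},\qquad B^-=B\cap\{q\in\partial D,\ dr(v)\le0\}.$$
The index is $\chi(D)-\chi(\partial D)=\chi(D)\neq0$. So there is a solution in $\mathcal K_0$ for $\nu=0$.

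A continuous $f$ can be approximated uniformly by smooth forces satisfying (2). The set $\mathcal K_0$ is the same for all of them, so a subsequence of their solutions converges to a periodic solution of (1) in $D$. By (2), it avoids $\partial D$. ∎

We turn to Theorem 2.3. Traversing every loop twice gives another escape path, which lifts to the orientation cover. So we may suppose that $M$ is oriented.

Let $SM$ be the unit tangent bundle, and let $\Gamma_s$ be the curve of unit tangents of $\gamma_s$. For large $s$ the geodesic curvature of $\gamma_s$ is $O(L^{-2})$. Hence arcs of $\Gamma_s$ of a fixed length are $O(L^{-2})$-close to orbits of the geodesic flow. Let $Y\subset SM$ be the set of limit points of $\pm\Gamma_s$ as $s\to\infty$. It is closed and invariant.

**Lemma 2.4.** *For any escape path, $Y=SM$. Consequently, for any smooth closed immersed curve, the number of times $\gamma_s$ crosses it at an angle greater than $\pi/4$ is unbounded as $s\to\infty$.*

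*Proof.* Suppose that the open invariant set $O=SM\setminus Y$ is not empty. Recurrent vectors are dense in $SM$. A long segment of a recurrent geodesic in $O$ can be closed up to a smooth curve $\tau$ whose unit tangents lie in $O$. Call $\tau$ a test curve. For large $s$, the loop $\gamma_s$ is transversal to $\tau$, so the number of their intersections does not depend on $s$.

It follows that a geodesic from $Y$ crosses $\tau$ transversally only finitely many times. Therefore every recurrent geodesic that crosses a test curve transversally lies in $O$ and gives new test curves. In particular, there are two test curves that cross transversally at some point $b$.

Take any $v\in SM$. A geodesic from the base point of $v$ to $b$ is transversal to one of these two curves. After a small perturbation it is recurrent and also crosses the geodesic of $v$ transversally, near the base point. So the geodesic of $v$ is crossed there by a test curve. By compactness, there are finitely many test curves such that, for large $s$, every arc of $\gamma_s$ of length 2 meets one of them. Then $L$ is bounded, a contradiction.

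If the number of crossings in the second statement were bounded for large $s$, a recurrent geodesic with one such crossing could not belong to $Y$. ∎

This lemma already suffices for Theorem 2.1 when $\partial D\neq\varnothing$, since one can then work with loops that avoid an open part of $M$.

We need a description of the geodesics near a closed geodesic $c$ of length $\ell$, possibly multiply covered. Suppose that a base point on $c$ is not conjugate to itself after one turn. Let $\sigma(x)$ be a transversal passing through it at $x=0$. Let $\ell(x,x')$ be the length of the geodesic near $c$ from $\sigma(x)$ to $\sigma(x')$, and put
$$h(x,x')=\pm\big(\ell(x,x')-\ell\big),\qquad U(x)=h(x,x).$$
We choose the sign so that the mixed derivative $h_{12}$ is negative. The sign is plus exactly when the base point has an even number of conjugate points during one turn. Denote by $c_x$ the geodesic loop based at $\sigma(x)$. It is a closed geodesic exactly when $U'(x)=0$.

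Call $c$ *parabolic* if its linear return map is a non-trivial Jordan block with eigenvalue 1. In this case any point where the periodic Jacobi field does not vanish can serve as a base point, and $U''(0)=0$.

For parabolic $c$, let $I\ni0$ be the largest interval on which $U'=0$. We continue the family $c_x$, $x\in I$, together with $\sigma$ and $h$, for as long as its members are parabolic. This is possible because the zeros of a Jacobi field are simple, so the base point can be kept away from them. We call the family the *band* of $c$. Let $w(x)^2$ be the maximum along $c_x$ of the norm of the difference between the linear return map and the identity.

If $\inf w>0$, the band can accumulate only at parabolic geodesics. Near such a geodesic, all closed geodesics of length $\ell$ lie in a single family $c_x$. So there are three possibilities:

- **(a)** $I$ is a compact interval, possibly a point, and $U$ is defined near $I$ and is not constant on any interval adjacent to $I$;
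- **(b)** the family $c_x$ is periodic in $x$;
- **(c)** $\inf w=0$.

**Lemma 2.5.** *Suppose that the loops $c_x$, $x_1\le x\le x_2$, have no conjugate points, and that $U'(x_1)<0<U'(x_2)$. Then there is no escape path.*

*Proof.* The normal variation of $c_x$ is a Jacobi field which is positive at both ends, hence everywhere. So the loops sweep out an immersed annulus $R$. By the first variation formula, its two corners are convex. Perturb each boundary loop by a small multiple of the normal field that vanishes at the corner and solves the Jacobi equation with right-hand side 1. Then round the corners. In this way we make $\partial R$ strictly convex.

For large $s$, an arc of $\gamma_s$ lifted to $R$ cannot touch $\partial R$ from inside. Hence the lifted arcs that join the two boundary components are transversal at their ends. They persist under small changes of $s$ and under limits, so their number is constant. Thus a geodesic from $Y$ traverses $R$ only finitely many times. But a shortest segment between the boundary components can be perturbed to a recurrent geodesic that traverses $R$. This contradicts Lemma 2.4. ∎

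*Proof of Theorem 2.3 for $\chi(M)<0$.* Let $c$ be a shortest non-contractible closed geodesic. It has no conjugate points, and $U\ge0$. If $c$ is non-degenerate, then $U''(0)>0$ and Lemma 2.5 applies.

Otherwise $c$ is parabolic. Its band consists of minimizers, whose limits have no conjugate points, so (c) is impossible. In case (b) a torus would cover $M$. In case (a), $U$ takes positive values arbitrarily close to both ends of $I$, and Lemma 2.5 applies again. ∎

## 3. The sphere

Let $M=\mathbb S^2$, so that $SM$ is diffeomorphic to $\mathbb{RP}^3$. We suppose throughout that every loop of an escape path is traversed twice.

An oriented closed geodesic $c$ and its reverse give closed orbits $c^+$ and $c^-$ in $SM$. Reversing all loops gives another escape path, so what we prove near $c^+$ also holds near $c^-$. If $F$ is a return map of the geodesic flow to a local section, the corresponding returns of $\Gamma_s$ satisfy
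$$z_{i+1}=F(z_i)+O(L^{-2}). \tag{3}$$

We first describe several kinds of closed geodesics that exclude escape paths. Then we show that one of them is always present.

Let $c$ be a simple closed geodesic with conjugate points. Near $c^+$ we use coordinates $(\theta,z)$, where $\theta$ runs along $c$ and $z=(n,n')$ consists of the signed distance to $c$ and its derivative. The linearized flow turns $z$ clockwise with a positive mean angular velocity. A *cable* is a continuous finitely valued field of unit vectors $e(\theta)$ in the $z$-plane, with disjoint branches and the same mean angular velocity.

We call $c$ a *fork* if there is a cable with the following property. For any escape path, there are $\delta<\delta'$, with $\delta'$ and $\delta/\delta'$ as small as we please, such that for large $s$ one can choose a branch $e(s,t)$, continuously on the set where $|z(\Gamma_s(t))|\le\delta'$, with
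$$z(\Gamma_s(t))\notin[\delta,\delta']\cdot e(s,t). \tag{4}$$

**Lemma 3.1.** *If there is a fork, there is no escape path.*

*Proof.* The unit vectors based on $c$ and not tangent to it form the two open Birkhoff annuli. Cooriented by the flow, they define an intersection number $N$, which is a homotopy invariant of closed curves in $SM\setminus(c^+\cup c^-)$. Each transversal crossing of $c$ by $\gamma_s$ contributes $+1$.

Where $|z|\le\delta'$, replace $z$ by
$$z-\max(0,2\delta-|z|)\,e(s,t),$$
and do the same near $c^-$. By (4), the new point does not lie on the closed ray spanned by $e(s,t)$. In particular, it is not zero. So $N$ is defined on the modified curves and does not depend on $s$.

Consider a maximal arc in $\{|z|\le\delta'\}$ that has been modified. It reaches $|z|<2\delta$, so its length is at least a fixed multiple of $\log(\delta'/3\delta)$. After the modification it avoids the ray of $e$, so it turns through the same angle as $e$, up to $2\pi$. If $\delta/\delta'$ is small, its contribution to $N$ is therefore positive. Hence the number of crossings outside the two tubes is at most $N$. This contradicts Lemma 2.4. ∎

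**Lemma 3.2.** *A simple closed geodesic with conjugate points is a fork if it is hyperbolic, or if its return map has the form*
$$P(z)=\lambda(z+\bar z^2)+O(|z|^3),\qquad\lambda=e^{\pm2\pi i/3},$$
*in some complex coordinate.*

*Proof.* In a small disc of the section there are disjoint open sectors with the following properties. The map $P$ sends each sector into a sector, permuting them as the linear map permutes their axes. Inside a sector, the projection to the axis increases. Outside the sectors, a norm of $z$ decreases.

In the hyperbolic case, with linear part $(z_1,z_2)\mapsto(\lambda z_1,z_2/\lambda)$ and $|\lambda|>1$, take the two sectors $|z_2|<2|\lambda z_1|$ and the maximum norm. In the other case take the sectors of half-angle $\pi/5$ about the three cube roots of unity. The properties follow because, for $z=\rho e^{i\phi}$, the map $z+\bar z^2$ changes $\rho$, $\phi$ and $\operatorname{Re}z$, to leading order, by $\rho^2\cos3\phi$, $-\rho\sin3\phi$ and $\rho^2\cos2\phi$. The axes, transported by the linearized flow, form a cable.

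Keep only the parts of the sectors where the projection to the axis exceeds some $\delta_1\ll\delta$. For large $s$, the errors in (3) do not affect the above properties outside an $O(\delta_1)$-neighborhood of zero. A sequence (3) that enters a truncated sector stays in the sectors until it leaves the disc. If a sequence never enters them, then by periodicity the whole loop lies within $O(\delta_1)$ of $c^+$.

The large values of $s$ for which the latter happens form an open and closed set, on which the number of turns along $c$ is locally constant. Since $L\to\infty$, this set is empty.

So every point of $\Gamma_s$ with $|z|\le\delta'$ later enters a truncated sector, and this singles out a branch of the cable at that point. The sectors are open, so the branch depends continuously on $(s,t)$. A point of $[\delta,\delta']\cdot e$ singles out $e$ itself. To obtain (4), choose the next branch in cyclic order. ∎

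We now introduce coordinates near a band. Parametrize $\sigma$ so that $h_{12}(x,x)=-1$. Adding to $h$ a term $G(x')-G(x)$, we arrange that
$$\mathcal L(m,\Delta)=h(m-\Delta/2,\ m+\Delta/2)$$
satisfies $\mathcal L_\Delta(m,0)=0$. The relations $y=-h_1(x,x')$, $y'=h_2(x,x')$ define canonical coordinates $z=(x,y)$ on the section over $\sigma$, and they define the return map $F(z)=z'$.

On the band $\mathcal L_{\Delta\Delta}=1$. The Legendre transform of $\mathcal L$ in $\Delta$ therefore has the form
$$S(x,y)=-U(x)+a(x,y)\,y^2,\qquad a(x,0)=\tfrac12\ \text{ for }x\in I.$$
Since $y+y'=2\mathcal L_\Delta$ and $y'-y=\mathcal L_m$, we get Poincaré's midpoint form of the return map:
$$z'-z=(S_y,-S_x)\Big(\frac{z+z'}2\Big). \tag{5}$$
In particular, over compact parts of the interior of $I$,
$$x'=x+y+O(y^2),\qquad y'=y+O(y^3). \tag{6}$$

If the linear return map of $c$ is a non-trivial Jordan block with eigenvalue $-1$, we apply this to the double of $c$, which is parabolic. Outside case (b), a compact part of its band lies in a solid torus with core $c^+$. An arc in this solid torus has two lifts to the double cover, and each lift gives a sequence (3). The deck transformation reverses the directions of $x$ and $y$. A loop contained in the solid torus has closed lifts, since it is traversed twice.

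**Lemma 3.3.** *There is no escape path if a simple closed geodesic $c$ satisfies one of the following conditions.*

- *T1. Its return map is $F(z)=\lambda z+O(|z|^3)$ with $|\lambda|=1$, in some complex coordinate.*
- *T2. The geodesic $c$ or its double is parabolic, the band is of type (a), and $U\le0$ near $I$.*

*Proof.* Put $\rho=|z|$ in case T1 and $\rho=\sqrt S$ in case T2. This function is Lipschitz. We claim that
$$\rho(F(z))-\rho(z)=o\big(\rho(z)^2\big) \tag{7}$$
as $z$ approaches $0$ or $I\times\{0\}$, respectively. For T1 this is clear.

For T2 we have $U\le0$, and $U=U''=0$ on $I$. Hence $U'''=0$ on $I$, and $U'=o(\sqrt{-U})$ by Glaeser's inequality [17]. Let $\zeta=(z+z')/2$ and $\xi=z'-z$. By (5),
$$dS(\zeta)\xi=0,\qquad \xi_1=O(\rho(\zeta)),\qquad\xi_2=o(\rho(\zeta)).$$
Also $S_{xx}$, $S_{xy}$ and $S_{xxx}$ tend to zero. Taylor's formula at $\zeta$ gives $S(z)=(1+o(1))S(\zeta)$ and
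$$S(z')-S(z)=\tfrac1{24}d^3S(\zeta)(\xi,\xi,\xi)+O(|\xi|^4)=o\big(\rho(\zeta)^3\big).$$
This proves (7).

Let $Z^+$ be $c^+$ in case T1, and the union of the orbits of the band in case T2. It is disjoint from $Z^-=-Z^+$. Otherwise reversal would act on the compact interval of its orbits and would fix one of them, but no geodesic is its own reverse. So $Z^\pm$ have disjoint solid torus neighborhoods.

Fix a large $\Lambda$. Then choose in the section a small closed disc $\Pi$ around $0$ or $I\times\{0\}$, such that $\rho>0$ on $\partial\Pi$ and the left side of (7) is at most $\Lambda^{-2}\rho^2$ in absolute value on $\Pi$. Say that $\gamma_s$ is *captured* by $Z^+$ if $\Gamma_s$ meets $\Pi$ at a point with $\rho\le\Lambda/L$.

While $\rho\le2\Lambda/L$, it changes by $O(L^{-2})$ at each return, by (3) and (7). There are $O(L)$ returns in a period. Hence, for large $s$, a captured loop lies entirely near $Z^+$, and $\rho$ varies along the sequence (3) by at most $K/L$. The constant $K$ does not depend on $\Lambda$.

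Let $k$ be the number of turns of a captured loop along $c$. It is comparable with $L$. Define capture by $Z^-$, and the number $k$ in that case, by reversing the loop. A loop that is not captured avoids $c^+\cup c^-$, so the rational linking numbers $A^\pm=\operatorname{lk}(\Gamma_s,c^\pm)$ are defined.

Put $\beta=\operatorname{lk}(c^+,c^-)$. Since $c$ is simple, both orbits represent the non-zero class of $H_1(\mathbb{RP}^3)$, and so $\beta\in\frac12+\mathbb Z$. Consider a loop on the threshold of capture by $Z^+$, that is, with $\min\rho=\Lambda/L$. We claim that
$$A^-=\beta k,\qquad A^+=\alpha k+j,\qquad j=o(k),\qquad \epsilon j>-\tfrac14, \tag{8}$$
where $\alpha\in\mathbb R$ and $\epsilon=\pm1$ depend only on $c$. The first equality is clear.

In case T1, each return increases the argument of $z$ by a fixed angle, with an error $O(|z|^2+L^{-2}/|z|)$. The sum of the errors is $o(1)+O(1/\Lambda)$. So $|j|<1/4$ if $\Lambda$ was taken large enough.

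In case T2, take the orbit segment from $z\ne0$ to $F(z)$ and close it by a straight segment in the section. This curve avoids $c^+$, so its linking number with $c^+$ does not depend on $z$. The errors in (3) are much smaller than $|z_i|$. Hence $A^+=\alpha k+j$, where $j$ is, up to a fixed sign, the winding number of the closed polygon $(z_i)$ about zero.

Where this polygon crosses the line $x=0$, we have $x_i=O(1/L)$ and $U(x_i)=o(L^{-2})$. So $|y_i|$ is comparable with $1/L$. By (5), the polygon crosses the upper half-axis to the right and the lower half-axis to the left. Thus $j$ has a fixed weak sign. Moreover, $y$ changes by $o(1/L)$ per step near a crossing, so the number of steps between crossings tends to infinity. This gives $j=o(k)$ and proves (8).

The map $v\mapsto-v$ preserves the orientation of $SM$. Therefore (8) also holds on the threshold of capture by $Z^-$, with the same $\alpha$ and $\epsilon$, and with $A^+$ and $A^-$ interchanged.

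The large values of $s$ at which $\gamma_s$ is captured form a closed set, on which $k$ is locally constant. Consider a bounded complementary interval, with values $k$ and $k'$ at its ends. The numbers $A^\pm$ are constant on its closure. If both ends are captured by the same set, then $\beta k=\beta k'$. Otherwise
$$\beta k'=\alpha k+j,\qquad\beta k=\alpha k'+j'.$$
Adding these equalities gives $(\beta-\alpha)(k+k')=o(k+k')$. For large $s$ this is possible only if $\alpha=\beta$. Then $j=-j'=\beta(k'-k)$, and (8) gives $|\beta(k'-k)|<1/4$.

In both cases $k=k'$. So $k$ has the same value for all captured loops with large $s$. Since $L\to\infty$, eventually no loop is captured. Then no loop is tangent to $c$, and the number of crossings with $c$ is constant. This contradicts Lemma 2.4. ∎

**Lemma 3.4.** *If the band of a simple closed geodesic $c$, or of its double, is of type (b), then there is no escape path.*

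*Proof.* The orbits of the band fill a closed surface in $SM$. Passing to a double cover if necessary, we suppose that it is a torus on which $dx$ is well defined and vanishes along the orbits. The Liouville form is closed on this torus and equals 1 on the flow. Pull both forms back to a tubular neighborhood. Their integrals over $\Gamma_s$ are constant while the loops stay there.

Let $\Lambda$ be fixed and $s$ large. By (3) and (6), if $|y|\le\Lambda/L$ at one return, then the whole loop is near the torus and $y$ varies along it by at most $K/L$. Here $K$ does not depend on $\Lambda$. The two integrals are then $\sum y_i+o(1)$ and $(1+o(1))L$, where the sum has $(1+o(1))L/\ell$ terms.

Suppose that $\Gamma_s$ meets $c^+$ for some large $s$. Then $|y|\le K/L$. As $s$ increases, and as long as $|y|\le3K/L$, the first integral keeps the mean of $y$ below $(K+o(1))/L$ in absolute value. So in fact $|y|\le(2K+o(1))/L$. The loops therefore never leave the neighborhood, and the second integral bounds $L$, which is impossible.

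Hence the loops eventually avoid $c^+$, and likewise $c^-$. This contradicts Lemma 2.4. ∎

**Lemma 3.5.** *Let the linear return map of a simple closed geodesic $c$ be a non-trivial Jordan block with eigenvalue $-1$. Suppose that the band of its double is of type (c), or that it is of type (a) and $U$ takes positive values arbitrarily close to $I$. Then $c$ is a fork.*

*Proof.* The geodesic has an antiperiodic Jacobi field, so it has conjugate points. As a cable, take the two unit vectors orthogonal to the invariant line of the linearized flow.

Follow the two lifts of $\Gamma_s$ forward from a point at distance at most $\delta'$ from $c^+$. We shall choose a short interval $[b-\eta,b]$ with $b-\eta>0$, and say that a lift *exits* when $x_i>b$. We need the following property for large $s$:

$(*)$ before the first exit, neither sequence $(x_i)$ has a local maximum in $[b-\eta,b]$.

In case (a), after reversing $x$ if necessary, there are points $b$ with $U'(b)>0$ at an arbitrarily small distance $d$ to the right of $I$. Choose such a $b$, and $\eta<d/2$ with $U'>0$ on $[b-\eta,b]$. Choose
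$$d^{3/2}\ll\delta\ll\delta'\ll d.$$
Since $h_{12}<0$, at a local maximum we have
$$O(L^{-2})=h_2(x_{i-1},x_i)+h_1(x_i,x_{i+1})\ge U'(x_i).$$
This proves $(*)$.

In case (c), suppose that $w$ takes arbitrarily small values for $x>0$. By (6), the linear return map minus the identity is $\partial_x\otimes dy$. The coordinates are canonical, so on the plane normal to the flow both $|\partial_x|$ and $|dy|$ are comparable with $w$, uniformly along the band. The function $w^2$ is Lipschitz with respect to the distance between orbits. Hence $|(w^2)'|\le\text{const}\cdot w$, and $w$ is uniformly Lipschitz in $x$.

On a compact part of the band, and as long as $y=O(1/L)$, formulas (3) and (6) give
$$x_{i+1}-x_i=y_i+O(L^{-2}),\qquad|y_{i+1}-y_i|\le\big(Kw(x_i)+o(1)\big)L^{-2}.$$
Here $K$ does not depend on the compact part. At a local maximum $x_*$ we have $y=O(L^{-2})$. By Gronwall's inequality,
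$$|x_i-x_*|\le K'w(x_*)+o(1)$$
during the preceding $2L/\ell$ steps, or back to the starting point if that is nearer. The constant $K'$ is again uniform.

These steps include the starting point or a periodic repetition of it, where $x=O(\delta')$. On the other hand, since $w$ is Lipschitz and $w(0)>0$, the points where $w$ is small are bounded away from zero. So $(*)$ holds if we choose $[b-\eta,b]$ inside $I$ with $w$ small enough on it, and then choose $\delta'$ small. In this case we put $d=0$ below.

In both cases, let $\delta_1$ be a sufficiently small fixed multiple of $\delta$. By (5), a step with $y\ge\delta_1$ increases $x$ by an amount comparable with $y$, and changes $y$ by $U'+O(y^2)$. Now $U'$ vanishes on $I$ and is $O(d^2)$ within distance $O(d)$ of $I$. Its total contribution to $y^2$ is therefore $O(d^3)\ll\delta_1^2$. Thus a lift with $y\ge\delta_1$ moves monotonically to the right, with $y$ changing by a bounded factor, until it exits.

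Up to $O(d^2)$, the $y$-coordinates of the two lifts are comparable and have opposite signs. When one lift is at the right end of the strip, the other is at the left end. It follows that, until the first exit, both lifts remain in the region where these estimates hold, with $|y|=O(\delta')$.

By $(*)$, a lift that reaches $b-\eta$ goes on to exit. Hence the property that a given lift exits first is open in $(s,t)$. When there is such a lift, let $e(s,t)$ be the branch that points towards $y<0$ in it. Then (4) holds, since otherwise the other lift would have $y\ge\delta_1$ and would exit first.

If neither lift exits, the whole loop lies in the solid torus and its lifts are closed, with $x<b-\eta$. The lifts of nearby loops do not exit either, so this alternative is also open. Such a loop satisfies (4) for both branches, and we choose either branch continuously on each interval of such $s$. ∎

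It remains to find a suitable closed geodesic. Let $\mathcal E$ be the connected space of oriented smooth simple closed curves on $\mathbb S^2$, and let $\mathcal E_\ell$ consist of those shorter than $\ell$. Let $\mathcal G_\ell\subset\mathcal E$ be the compact set of simple closed geodesics of length $\ell$.

We use the following consequence of the curve shortening flow [14, 15]. For $\ell>0$ and any $C^2$-neighborhood $\mathcal N$ of $\mathcal G_\ell$, there is $\varepsilon>0$ such that every compact family in $\mathcal E_{\ell+\varepsilon}$ can be deformed in $\mathcal E$, without increasing lengths, into $\mathcal E_\ell\cup\mathcal N$. The next lemma is a version of the description of mountain pass sets due to Hofer and to Pucci and Serrin [18, 19].

**Lemma 3.6.** *There are $\ell>0$ and a connected component $X$ of $\mathcal G_\ell$ such that every neighborhood of $X$ meets at least two components of $\mathcal E_\ell$.*

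*Proof.* A short simple curve bounds a small disc either on its left or on its right. Let $\ell>0$ be the infimum of the maximal length over the paths in $\mathcal E$ that join very short curves of these two kinds. Then no component of $\mathcal E_\ell$ contains very short curves of both kinds.

Suppose that the lemma is false. Then the compact set $\mathcal G_\ell$ can be covered by finitely many disjoint open sets, each meeting at most one component of $\mathcal E_\ell$. Let $\mathcal N$ be their union. No path in $\mathcal E_\ell\cup\mathcal N$ joins different components of $\mathcal E_\ell$. But the deformation of an almost optimal path is such a path. ∎

*Proof of Theorem 2.3 for the sphere.* Take $X$ from Lemma 3.6. Below we also use curves with one small corner, since compact families of them can be smoothed with an arbitrarily small change of length. Curves near $c\in X$ are written as graphs in tubular coordinates, chosen so that $\sigma$ is a fiber whenever $\sigma$ is used.

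Let $\mu_1(c)$ be the lowest eigenvalue of the second variation of length. It is simple and has a positive eigenfunction $\varphi$. If $X$ has more than one element, all its elements are degenerate, and the set $\{\mu_1=0\}$ is open and closed in $X$. The case $\mu_1>0$ is excluded by Lemma 3.6, since $c$ would be an isolated local minimum. So there are two cases.

*First, let $\mu_1=0$ on $X$.* Then $X$ is a band of parabolic geodesics without conjugate points. It is compact, so it is not of type (c). By Lemma 3.4 we may suppose that it is of type (a).

Among the nearby curves through $\sigma(x)$, length is convex and is minimal at $c_x$. So each curve of $\mathcal E_\ell$ near $X$ is joined within $\mathcal E_\ell$ to some $c_x$ with $U(x)<0$. By Lemma 3.6, the set $\{U<0\}$ is disconnected in every small interval around $I$.

By Lemma 2.5 we may suppose that $U'$ never changes sign from minus to plus. If $U$ took a positive value, it would then be monotone near $I$, and $\{U<0\}$ would be connected there. Hence $U\le0$, and Lemma 3.3 applies.

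*Now let $\mu_1<0$ on $X$.* Every $c\in X$ has conjugate points. For a small $t_0>0$, the graphs of $\pm t_0\varphi$ over $c\in X$ form two connected subsets of $\mathcal E_\ell$. Let $E^\pm$ be the components containing them.

For a small graph $u$, the length of $u+t\varphi$ is strictly concave for $|t|\le t_0$, and the endpoints of this segment lie in $E^\pm$. So every curve of $\mathcal E_\ell$ near $X$ belongs to $E^+\cup E^-$. By Lemma 3.6, $E^+\neq E^-$. Consequently
$$\max_{|t|\le t_0}\operatorname{length}(u+t\varphi)\ge\ell\quad\text{for all small }u. \tag{9}$$
Taking $u$ along the second eigenfunction shows that the Morse index of $c$ is 1. The negative cone of the second variation then has two convex components, containing $\varphi$ and $-\varphi$. So (9) also holds, with a smaller $t_0$, when $\varphi$ is replaced by any vector of this cone. We now distinguish three possibilities.

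1. *Some $c\in X$ has a two-dimensional space of periodic Jacobi fields.* The Lyapunov–Schmidt reduction gives graphs $u_z$, parametrized by this space, at which the gradient of length lies in this space. Each $u_z$ is critical in the direction $\varphi$, so its length is at least $\ell$ by (9). The reduced length thus has a minimum with zero Hessian at $z=0$, and its gradient is $O(|z|^3)$. Hence $u_z$ is a closed curve of geodesic curvature $O(|z|^3)$. The initial data of these curves fill a neighborhood in the section. So the return map is $z+O(|z|^3)$, and T1 holds.

2. *All elements of $X$ are parabolic.* Then $X$ is a band, and by Lemma 3.4 we may suppose that it is of type (a). The periodic Jacobi field is a second eigenfunction, so it has two zeros. Hence the base point has a conjugate point during one turn, and only one, since the index is 1. Thus $U(x)=\ell-\operatorname{length}(c_x)$. There is also a vector $\psi$ of the negative cone that vanishes at the base point. The loop $c_x$ is critical in the direction $\psi$, so (9) with $\psi$ gives $\operatorname{length}(c_x)\ge\ell$. Therefore $U\le0$, and T2 holds.

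3. *$X=\{c\}$, and 1 is not an eigenvalue of the linear return map.* If $c$ is hyperbolic, it is a fork by Lemma 3.2. If the linear map is a rotation $z\mapsto\lambda z$, a quadratic change of coordinates removes all quadratic terms, except for $\bar z^2$ when $\lambda^3=1$. If that term remains, $c$ is a fork by Lemma 3.2, and otherwise T1 holds. Finally, if the linear map is a non-trivial Jordan block with eigenvalue $-1$, then the band of the double satisfies T2 or the assumptions of Lemma 3.4 or Lemma 3.5.

In every case Lemma 3.1, 3.3 or 3.4 excludes an escape path. This completes the proofs of Theorems 2.3 and 2.1. ∎

## 4. Conclusion and discussion

The proof gives a periodic solution whose speed is bounded in terms of the metric, the period and $\sup|f|$ only. The bound comes from a compactness argument and is not explicit.

For smooth $f$, we also obtain a set of periodic solutions with total index $\chi(D)$. An asymptotically stable periodic solution has index 1. So if $\chi(D)\notin\{0,1\}$, a smooth bounded $T$-periodic feedback that satisfies (2) and asymptotically stabilizes one $T$-periodic motion always leaves a second one. In this situation the obstruction to global stabilization, of the kind considered in [1], is itself a periodic motion.

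The restriction on the dimension is essential for Theorem 2.3. Consider the Heisenberg metric $dx^2+dy^2+(dz-x\,dy)^2$. Let $\phi=j_0\sin2\pi t$, where $j_0$ is a zero of the Bessel function $J_0$. The equations
$$\dot x+i\dot y=s\,e^{i\phi},\qquad\dot z-x\dot y=\dot\phi$$
define closed curves of length at least $s$, whose acceleration has norm $|\ddot\phi|$ for every $s$. They form an escape path in a compact quotient of the Heisenberg group, and in any manifold that contains this quotient as a totally geodesic submanifold. Thus our method does not extend to arbitrary manifolds of higher dimension, and we make no claim about forced oscillations there.
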